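# How Much Can Ranking by Lifts Gain? Sharp Profit Ceilings for Gaussian A/B Tests under Marginal FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by Lifts (RBL), proposed by Basu and Berman (2024), selects A/B tests for launch so as to maximize profit under a cost-weighted false discovery rate (FDR) constraint. In simulations it earns more than earlier FDR procedures. This paper determines how large that advantage can be, for RBL or any other rule that controls the marginal weighted FDR. We consider independent Gaussian tests with a common standard error and a common, arbitrary effect distribution, and we compare with oracle benchmarks that never launch at an expected loss.

The largest possible gain over launching each test whose local FDR is below the nominal level is an explicit functional $\Gamma$ of the profit-to-cost ratios. It equals $e$ when the ratios are equal. A second functional gives the largest gain over the Sun–Cai oracle. If the ratios are unbounded with all moments finite, $\Gamma$ is also the largest gain over the weighted oracle of Basu, Cai, Das and Sun. For equal costs and exponential profits, these last two ceilings are exactly 2 and 4. RBL approaches each ceiling in large programs. For any fixed number of tests, however, it can itself be beaten by a worst-case factor of exactly $\Gamma$.

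## 1 Introduction

A firm that has run many A/B tests must decide which challengers to launch. Basu and Berman (2024) propose maximizing the profit-weighted lift while limiting the share of launch costs spent on false discoveries. Their RBL algorithm treats the decision as a knapsack. Tests whose local false discovery rate (lfdr) is below the nominal level $\alpha$ create capacity, which is spent on the remaining tests in order of value to weight.

In their simulations, RBL earns up to about 40% more than the unweighted procedure of Sun and Cai (2007), denoted SC. It earns about 5–10% more than the weighted procedure of Basu, Cai, Das and Sun (2018), denoted BCDS, and this rises to 20% when the effects are made smaller. It is natural to ask whether the gains keep growing in harder problems, and whether a better algorithm could earn much more. We answer both questions for Gaussian tests that share an effect distribution and a standard error.

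### 1.1 Ceilings on the Gain

Let $r$ be the profit-to-cost ratio of an experiment drawn with probability proportional to its cost, scaled to have mean one. Let $M$ be its moment generating function, and define

$$
\Gamma=\inf_{\tau>0}\frac{M(\tau)}{\tau},
\qquad
\Lambda=\sup_{s\ge1}\ \inf_{\tau>0}\frac{e^{-s}M(\tau)+(s-1)(1+\tau)}{s\tau}.
\tag{1}
$$

The *local rule* launches a test when its own lfdr is at most $\alpha$ and its expected lift is positive. We prove that no rule controlling the marginal weighted FDR earns more than $\Gamma$ times the profit of the local rule, or more than $\Lambda$ times that of SC. Neither constant depends on $\alpha$, the standard error or the effect distribution. Effect distributions with at most three atoms show that neither can be lowered.

### 1.2 Why Lifts Differ from Power

If discoveries are counted, the gain over the local rule is unbounded, even with equal weights (Appendix A). Lifts behave differently because the posterior expected lift is tied to the rate at which the lfdr changes. A flat lfdr allows many extra launches at little cost in capacity, but it also forces their expected lifts to be small. Basu and Berman use this connection, a relative of Tweedie's formula (Efron, 2011), to estimate the value of a test. We use it to bound the value of the whole knapsack.

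### 1.3 Executive Summary

The following conclusions hold in the model of Section 2, with benchmarks that skip tests of nonpositive expected lift.

- With equal profit-to-cost ratios, the local rule earns at least $1/e$ of the optimal profit. With unequal ratios, the ceilings are finite exactly when $r$ has an exponential moment.
- Take equal costs and the three Gamma profit distributions used by Basu and Berman. The largest possible gains over SC are factors of 2, 5 and 10. Over BCDS they are 4, 7.48 and 12.92. Oracle RBL approaches all of them in large programs.
- RBL balances its budget in every realized data set. For each fixed number of tests, this costs a worst-case factor of exactly $\Gamma$ compared with balancing it in expectation. Solving the knapsack exactly does not reduce the factor.

### 1.4 Paper Organization

Section 2 sets out the model, and Section 3 describes the oracle procedures. Section 4 proves the ceilings and constructs the examples that approach them. Section 5 evaluates the constants. Related work is in Section 6 and limitations are in Section 7. Appendix A treats other objectives and constraints.

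## 2 Problem Formulation

Fix $\alpha\in(0,1)$. Experiment $i=1,\dots,N$ has a standardized log relative risk $\eta_i$, a lift $\ell_i=e^{\sigma\eta_i}-1$ and a test statistic $H_i$. Independently across experiments,

$$
\eta_i\sim G,\qquad H_i\mid\eta_i\sim N(\eta_i,1).
$$

An *environment* is a pair $(G,\sigma)$ with $\sigma>0$, $0<P(\eta_i>0)<1$ and $Ee^{\sigma\eta_i}<\infty$. Negative effects and atoms are allowed. We put $\theta_i=\mathbf 1\{\eta_i>0\}$ and use the exact one-sided lfdr $q(z)=P(\theta_i=0\mid H_i=z)$.

The *portfolio* consists of the known baseline profits $\Pi_i>0$ and launch costs $c_i>0$. The pairs $(\Pi_i,c_i)$ are either fixed, or i.i.d. with finite means and independent of the effects and statistics. Let $(\Pi,c)$ belong to a uniformly chosen experiment, and set

$$
E_c[X]=\frac{E[cX]}{Ec},\qquad r=\frac{\Pi/E\Pi}{c/Ec},\qquad M(\tau)=E_c\,e^{\tau r}.
$$

Then $E_c r=1$. The constants in (1) are allowed to be infinite.

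A rule chooses launch decisions $\delta_i\in\{0,1\}$. It may use all the data, the environment and independent randomization. Its objective is $E\sum_i\Pi_i\ell_i\delta_i$. The *marginal constraint* of Basu et al. (2018) bounds the ratio of expected wasted cost to expected total cost:

$$
E\sum_i c_i\delta_i(1-\theta_i-\alpha)\le0. \tag{2}
$$

We call a rule *feasible* if it satisfies (2). RBL enforces the stronger *knapsack constraint*

$$
\sum_i c_i\,E[\delta_i\mid\text{data}]\,\{q(H_i)-\alpha\}\le0\quad\text{almost surely}. \tag{3}
$$

Basu and Berman state their problem in terms of the expectation of the ratio and use (3) to guarantee it. That constraint alone can be met by tossing a coin, and it admits no ceiling; see Appendix A.

All profits below are expected profits divided by $N\,E\Pi$. We write $\mathrm{OPT}$ for the supremum over feasible rules.

## 3 Oracle Procedures and Their Profits

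### 3.1 The Value and Capacity Densities

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define

$$
L_+(z)=\int_{\eta>0}e^{\eta z-\eta^2/2}\,dG,\qquad L_-(z)=\int_{\eta\le0}e^{\eta z-\eta^2/2}\,dG,
$$

$$
u(z)=\int(e^{\sigma\eta}-1)\,e^{\eta z-\eta^2/2}\,dG,\qquad D(z)=\alpha L_+(z)-(1-\alpha)L_-(z).
$$

If $f$ is the density of $H_i$, then $u(z)\phi(z)=E[\ell_i\mid H_i=z]f(z)$ and $D\phi=(\alpha-q)f$.

Given any rule, let $\delta(\Pi,c,z)$ be the probability that a uniformly chosen experiment is launched, conditional on its profit, cost and statistic. Given $H_i$, the effect $\eta_i$ is independent of the other data. The profit and constraint (2) are therefore

$$
E_c\Big[r\int\delta\,u\,\phi\Big]\qquad\text{and}\qquad E_c\int\delta\,D\,\phi\ \ge0. \tag{4}
$$

Conversely, every $[0,1]$-valued $\delta$ defines a rule that treats the tests separately.

**Lemma 1 (Shape.)** *We can write $D=D_1+D_2$, where $D_1$ is convex with $D_1'>0$ and $D_2$ is concave and nondecreasing. Both $u$ and $u/D_1'$ are nondecreasing. The function $D$ has a unique zero $a$.*

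**Proof.** Take $D_1=\alpha L_+$ and $D_2=-(1-\alpha)L_-$. Differentiating under the integral gives their shapes, and gives $u'\ge0$ because $\eta(e^{\sigma\eta}-1)\ge0$. The function $D$ is strictly increasing, negative near $-\infty$ and positive near $+\infty$.

Split $u=u_1-u_2$ into the contributions of $\eta>0$ and $\eta\le0$. The function $u_2$ is nonnegative and nonincreasing, and hence so is $u_2/L_+'$. The ratio $u_1/L_+'$ is the mean of the increasing function $(e^{\sigma\eta}-1)/\eta$ under the law proportional to $\eta e^{\eta z-\eta^2/2}dG$ on $(0,\infty)$. These laws have monotone likelihood ratio in $z$, so $u_1/L_+'$ is nondecreasing. ∎

A constant can be moved between $D_1$ and $D_2$ without affecting the lemma.

### 3.2 The Procedures

We use three benchmarks, each denoted by the same symbol as its profit.

- **LOC**, the local rule, launches when $q(H_i)\le\alpha$, that is, when $H_i\ge a$.
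- **SC** launches when $H_i\ge t$, where $t<a$ solves $\int_t^\infty D\phi=0$. If there is no solution, $t=-\infty$.
- **BCDS** launches when $q(H_i)-\alpha\le\gamma\,r_i\{1-q(H_i)\}$, with the largest feasible $\gamma\in[0,\infty]$. This is the ranking that maximizes profit-weighted true discoveries.

Each benchmark is then screened: it skips any test with $u(H_i)\le0$. Without this step, a benchmark could have negative profit and ratios would be meaningless. Screening preserves feasibility, because it either removes only tests with $H_i<a$ or removes all such tests. It has no effect when all effects are nonnegative, as in our examples. By construction, $\mathrm{LOC}\le\mathrm{SC}$ and $\mathrm{LOC}\le\mathrm{BCDS}$.

Oracle RBL assigns test $i$ the value $\Pi_iE[\ell_i\mid H_i]$ and the weight $c_i\{q(H_i)-\alpha\}$. It begins by including all tests of negative weight. It then visits the tests whose value and weight have the same sign, in decreasing order of their ratio, and reverses their decisions for as long as (3) holds. Denote its profit by $\mathrm{RBL}_N$.

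**Proposition 1 (Large Programs.)** *In every environment, $\mathrm{LOC}\le\mathrm{RBL}_N\le\mathrm{OPT}$. For an i.i.d. portfolio, $\mathrm{RBL}_N\to\mathrm{OPT}$ as $N\to\infty$.*

**Proof.** The upper bound holds because (3) implies (2). If $u(a)\le0$, no test has both positive weight and positive value. RBL and LOC then launch exactly the tests of positive value, which is optimal.

If $u(a)>0$, RBL launches everything that LOC does and greedily adds tests of positive value. Its total value is at least the fractional knapsack optimum minus the largest single value. For an i.i.d. portfolio, the expectation of that largest value is $o(N)$.

Let $\delta$ satisfy the constraint in (4) strictly. By the law of large numbers, it is a feasible fractional knapsack with probability tending to one, and its average value converges in $L^1$. Hence $\liminf\mathrm{RBL}_N$ is at least its profit. Any feasible $\delta$ becomes strictly feasible when mixed with an arbitrarily small share of LOC. ∎

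### 3.3 The Gaussian Overshoot

We need three comparisons of a type familiar from reliability theory (Barlow and Proschan, 1975). Write $\chi(x)=e^x-1-x$.

**Lemma 2 (Overshoot.)** *Fix $t\in\mathbb R$. Let $R$ have the law of $Z-t$ given $Z>t$, where $Z\sim N(0,1)$, and let $m=ER$. Then:*

*(i) $\phi(t-v)\le\bar\Phi(t)\,m^{-1}e^{v/m}$ for $v\ge0$;*

*(ii) $E[g(t+R)-g(t)]\le m\,Eg'(t+R)$ for smooth, convex, nondecreasing $g$;*

*(iii) $E(v-R)_+\le m\,\chi(-v/m)$ for $v\ge0$.*

**Proof.** Let $\bar F(v)=P(R>v)$. The hazard rate $h=\phi/\bar\Phi$ is increasing and satisfies $h(t)>t$. Under the probability density $\bar F/m$, the mean of $h(t+v)$ is $1/m$. Thus $t\le1/m$ and $\phi(t)\le\bar\Phi(t)/m$, and (i) follows from $\phi(t-v)\le\phi(t)e^{tv}$.

Chebyshev's association inequality under the same density gives

$$
Eg'(t+R)=\int_0^\infty g'(t+v)h(t+v)\bar F(v)\,dv\ \ge\ \frac1m\int_0^\infty g'(t+v)\bar F(v)\,dv,
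$$

which is (ii).

Finally, $\log\bar F(v)+v/m$ is concave and vanishes at zero. So $\bar F(v)-e^{-v/m}$ is first nonnegative and then nonpositive, and its total integral is zero. Hence $\int_0^v\bar F\ge m(1-e^{-v/m})$. Since $E(v-R)_+=v-\int_0^v\bar F$, (iii) follows. ∎

## 4 Sharp Profit Guarantees

We first prove the two upper bounds. We then introduce one family of environments and use it to show that both are sharp.

### 4.1 Upper Bounds

**Proposition 2 (Ceiling over the Local Rule.)** *For every environment and portfolio, $\mathrm{OPT}\le\Gamma\cdot\mathrm{LOC}\le\Gamma\cdot\mathrm{BCDS}$.*

**Proof.** Let $A=\mathrm{LOC}=\int_a^\infty\max(u,0)\,\phi$ and $K=\int_a^\infty D\phi$. Both are positive. We claim that

$$
\int\Big(\frac{xu}{A}+\frac DK\Big)_+\phi\ \le\ e^x\qquad\text{for all }x\ge0. \tag{5}
$$

Given (5), put $x=\tau r$ and apply $E_c$. By (4), $\tau\,\mathrm{OPT}/A\le M(\tau)$ for every $\tau>0$, which proves the proposition.

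The part of the integral in (5) over $[a,\infty)$ is at most $x+1$. For the rest, let $m$ be the mean overshoot at $a$. We show that

$$
\frac{xu(z)}{A}+\frac{D(z)}K\ \le\ \frac{(x-v/m)_+}{\bar\Phi(a)}\qquad\text{for }z=a-v,\ v>0. \tag{6}
$$

If $u(a)\le0$, the left side is negative, so assume $u(a)>0$. Normalize the decomposition so that $D_1(a)=D_2(a)=0$, and put

$$
K_j=\int_a^\infty D_j\phi,\qquad A_1=\int_a^\infty D_1'\phi,\qquad g=\frac{D_1'(z)}{A_1}.
$$

Since $D_1'$ is nondecreasing, $0<g\le1/\bar\Phi(a)$. Since $u/D_1'$ is nondecreasing and positive at $a$, we have $u(z)/A\le g$.

Convexity gives $D_1(z)\le-vD_1'(z)$, and Lemma 2(ii) gives $K_1\le mA_1$. Hence $D_1(z)\le-gK_1v/m$.

Concavity gives $D_2(z)\le-vD_2'(a)$ and $K_2\le D_2'(a)\,m\bar\Phi(a)$. Hence $D_2(z)\le-gK_2v/m$.

Since $K=K_1+K_2$, the left side of (6) is at most $g\cdot(x-v/m)$, and (6) follows. By Lemma 2(i), the integral in (5) over $(-\infty,a)$ is then at most $\int_0^x(x-w)e^w\,dw=e^x-1-x$. This proves (5). ∎

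*Remark.* The bound over LOC extends to tests with different environments $(G_i,\sigma_i)$. Apply (5) to each test, with its own $A_i$ and $K_i$. For a fixed portfolio, every feasible rule satisfies

$$
E\sum_i\Pi_i\ell_i\delta_i\ \le\ \inf_{\tau>0}\frac1\tau\sum_ic_iK_i\exp\Big(\frac{\tau\,\Pi_iA_i}{c_iK_i}\Big).
$$

**Proposition 3 (Ceiling over SC.)** *For every environment and portfolio, $\mathrm{OPT}\le\Lambda\cdot\mathrm{SC}$.*

**Proof.** Because $E_cr=1$, we can rewrite (1) as

$$
\Lambda=1+\sup_{s\ge1}\inf_{\tau>0}\frac{E_c\,\chi(\tau r-s)}{s\tau}. \tag{7}
$$

In particular $\Lambda\ge1$. If $t=-\infty$ or $u(t)\le0$, SC launches exactly the tests of positive value and is optimal. So assume that $t$ is finite and $u(t)>0$.

Let $R$ be the overshoot at $t$ and $m=ER$. Since $ED(t+R)=0$, we can normalize the decomposition so that $ED_j(t+R)=0$ for $j=1,2$. Put

$$
B_j=-D_j(t),\qquad B=B_1+B_2,\qquad \Delta=B_1/D_1'(t),\qquad s=\Delta/m.
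$$

Here $B_1>0$ and $B_2\ge0$. Convexity gives $0\ge-B_1+mD_1'(t)$, so $s\ge1$. Jensen's inequality gives $D_2(t+m)\ge0$. By Lemmas 1 and 2(ii),

$$
\mathrm{SC}=\bar\Phi(t)\,Eu(t+R)\ \ge\ \bar\Phi(t)\,u(t)\frac{ED_1'(t+R)}{D_1'(t)}\ \ge\ \bar\Phi(t)\,u(t)\,s. \tag{8}
$$

Fix $x\ge0$ and let $F=xu/u(t)+D/B$. We bound $F$ on each side of $t$.

*To the left.* For $v>0$, let $g=D_1'(t-v)/D_1'(t)\in(0,1]$. Lemma 1 gives $u(t-v)/u(t)\le g$. Convexity gives $D_1(t-v)\le-B_1(1+gv/\Delta)$. Concavity and $D_2(t+m)\ge0$ give $D_2(t-v)\le-B_2(1+v/m)$. In both cases $D_j(t-v)\le-gB_j(1+v/\Delta)$. Therefore

$$
F(t-v)\le(x-1-v/\Delta)_+ .
$$

*To the right.* We have $u(t+v)\ge u(t)$. The tangent to $D_1$ at $t$ gives $D_1(t+v)\ge-B_1(1-v/\Delta)$. The chord of $D_2$ over $[t,t+m]$ and monotonicity give $D_2(t+v)\ge-B_2(1-v/m)_+$. Since $\Delta\ge m$,

$$
-F(t+v)\le(1-x-v/\Delta)_+ .
$$

Now write

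$$
\int F_+\phi=\int_t^\infty F\phi+\int_{-\infty}^tF_+\phi+\int_t^\infty(-F)_+\phi .
$$

The first term equals $x\,\mathrm{SC}/u(t)$. If $x\ge1$, the third term vanishes and Lemma 2(i) bounds the second by $\bar\Phi(t)\chi(sx-s)/s$. If $x<1$, the second vanishes and Lemma 2(iii) bounds the third by the same expression. Using (8),

$$
\int F_+\phi\ \le\ \frac{\mathrm{SC}}{u(t)}\Big\{x+\frac{\chi(sx-s)}{s^2}\Big\}.
$$

Put $x=\tau r/s$, apply $E_c$ and use (4). This gives $\mathrm{OPT}/\mathrm{SC}\le1+E_c\chi(\tau r-s)/(s\tau)$ for every $\tau>0$, and (7) completes the proof. ∎

### 4.2 A Family of Extremal Environments

The examples combine a null effect, a small effect and a rare large effect. Choose $a>0$, $0<\rho<\beta<1$ and $0\le p<1$. Set $\sigma=a^{-2}$. Let $G$ be supported on $0$, $\rho a$ and $\beta a$, with masses proportional to

$$
\alpha,\qquad(1-\alpha)(1-p)\,e^{-(\rho-\rho^2/2)a^2},\qquad(1-\alpha)\,p\,e^{-(\beta-\beta^2/2)a^2}. \tag{9}
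$$

Use the coordinate $y=a(z-a)$, and let $Q(y)=(1-p)e^{\rho y}+pe^{\beta y}$. Substitution gives

$$
L_+\propto Q,\qquad D\propto Q-1,\qquad q=\frac{\alpha}{\alpha+(1-\alpha)Q},
$$

so $a$ is indeed the zero of $D$. The measure $\phi(z)\,dz$ is proportional to $\lambda_a(dy)=e^{-y-y^2/(2a^2)}dy$.

A constant multiple of $u$ lies between $Q'$ and $e^{1/a}Q'$. As $a\to\infty$, we may therefore compute ratios of profits with $Q'$ in place of $u$.

For a scale $\varepsilon>0$, put $d_a=(Q-1)/\varepsilon$. We say that a rule launches *to depth* $s\ge0$ if it launches when $y\ge-s$. In suitable units, its value and weight are

$$
V_a(s)=\int_{-s}^\infty d_a'\,d\lambda_a,\qquad W_a(s)=-\int_{-s}^\infty d_a\,d\lambda_a .
$$

A rule with depth $S(r)$ earns $E_c[rV_a(S)]$, and it is feasible when $E_cW_a(S)\le0$. LOC has depth zero, and $W_a$ is increasing.

We let $a\to\infty$ in three ways, holding $\beta$ and the constants $b>0$ and $w\ge0$ fixed.

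| Case | $\rho$ | $p$ | $\varepsilon$ | Limit of $d_a(y)$ |
|---|---|---|---|---|
| A | $b/a^2$ | $0$ | $\rho$ | $y$ |
| B | $e^{-a^2}$ | fixed in $(0,1)$ | $p\beta$ | $(e^{\beta y}-1)/\beta$ |
| C | $b/a^2$ | $w\rho/\beta$ | $\rho$ | $y+w(e^{\beta y}-1)/\beta$ |

The null proportion tends to $\alpha/\{\alpha+(1-\alpha)e^{-b}\}$ in Cases A and C, and to $\alpha/\{\alpha+(1-\alpha)(1-p)\}$ in Case B. Its limit can thus be any number in $(\alpha,1)$.

In each case, $|d_a|+d_a'$ is bounded by a constant times $(1+|y|)e^{\beta\max(y,0)}$. By dominated convergence, $(V_a,W_a)$ converges uniformly on bounded sets. In Case A the limit is $(e^s,(s-1)e^s)$. In Case B it is

$$
V^\beta(s)=\frac{e^{(1-\beta)s}}{1-\beta},\qquad W^\beta(s)=\frac{e^s-V^\beta(s)}\beta .
$$

In Case C it is the first pair plus $w$ times the second.

For $\omega\ge0$, consider sequences of these environments along which, uniformly on bounded sets,

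$$
V_a(s)\to e^s+\omega,\qquad W_a(s)\to(s-1)e^s-\omega. \tag{10}
$$

Case A gives (10) with $\omega=0$. So does Case B if $\beta\downarrow0$ and $a$ grows sufficiently fast. Case C gives any $\omega\ge0$ if $w=\omega(1-\beta)$, $\beta\uparrow1$ and $a$ grows sufficiently fast.

**Lemma 3 (Limiting Optimum.)** *Under (10), $\mathrm{LOC}\to1+\omega$ and*

$$
\liminf\mathrm{OPT}\ \ge\ \omega+\inf_{\tau>0}\frac{M(\tau)+\omega}{\tau}.
$$

**Proof.** The first claim is (10) at $s=0$. For the second, let $r_n=\min(r,n)$. The map $\tau\mapsto E_c[(\tau r_n-1)e^{\tau r_n}]$ is continuous and increases strictly from $-1$ to $\infty$. Let $\tau_n>0$ be the point where it equals $\omega$.

For $\tau<\tau_n$, the depth $S=\tau r_n$ is bounded and has negative limiting weight, so it is eventually feasible. Letting $\tau\uparrow\tau_n$ gives

$$
\liminf\mathrm{OPT}\ \ge\ \omega+E_c[r_ne^{\tau_nr_n}]=\omega+\frac{E_ce^{\tau_nr_n}+\omega}{\tau_n}.
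$$

The sequence $\tau_n$ is nonincreasing. If it tends to zero, the right side tends to infinity. Otherwise Fatou's lemma gives the claim. ∎

### 4.3 Matching Lower Bounds

All suprema in this subsection are over environments, with $\alpha$ and the portfolio (or its law) held fixed.

**Proposition 4 (Sharpness for LOC and SC.)** *For every portfolio,*

$$
\sup\frac{\mathrm{OPT}}{\mathrm{LOC}}=\Gamma,\qquad\sup\frac{\mathrm{OPT}}{\mathrm{SC}}=\Lambda .
$$

**Proof.** The first equality follows from Proposition 2 and Lemma 3 in Case A.

For the second, fix $s\ge1$ and use Case C with $\omega=(s-1)e^s$. The limiting weight in (10) is strictly increasing in the depth and vanishes at $s$. So the depth of SC tends to $s$, and $\mathrm{SC}\to e^s+\omega=se^s$. By Lemma 3,

$$
\liminf\frac{\mathrm{OPT}}{\mathrm{SC}}\ \ge\ \inf_{\tau>0}\frac{M(\tau)+(s-1)e^s(1+\tau)}{\tau se^s}.
$$

Take the supremum over $s$ and apply Proposition 3. ∎

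It follows that $\Gamma/e\le\Lambda\le\Gamma$, by taking $s=1$ in (1) and using $\mathrm{LOC}\le\mathrm{SC}$. Both constants are therefore finite exactly when $M(\tau)<\infty$ for some $\tau>0$.

BCDS uses the profits but ignores the sizes of the lifts. It can consequently spend all its capacity on negligible improvements to the most profitable products.

**Proposition 5 (Sharpness for BCDS.)** *Suppose that $r$ is unbounded and $E_cr^j<\infty$ for every $j\ge1$. Then $\sup\mathrm{OPT}/\mathrm{BCDS}=\Gamma$.*

**Proof.** It suffices to show that $\mathrm{BCDS}-\mathrm{LOC}\to0$ in Case B for each fixed $\beta$. We can then choose the sequence in (10) so that $\mathrm{BCDS}\to1$, and apply Lemma 3 and Proposition 2.

BCDS launches when $\alpha(1-Q)/Q\le\gamma_ar$, where $\gamma_a$ is its threshold. It therefore has a depth $S_a(r)\in[0,\infty]$ that is nondecreasing in $r$. For each fixed $y<0$, the ratio $(1-Q)/Q$ tends to a limit in $(0,p/(1-p))$.

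We first show that $\gamma_a\to0$. Suppose that $\gamma_a\ge\gamma_0>0$ along a subsequence, and put $r_0=\alpha p/\{(1-p)\gamma_0\}$. Then $S_a(r_0)\to\infty$. For every $s$, along this subsequence,

$$
\liminf E_cW_a(S_a)\ \ge\ W^\beta(0)+E_c[\mathbf 1\{r\ge r_0\}]\,\{W^\beta(s)-W^\beta(0)\}.
$$

Since $r$ is unbounded and $W^\beta(s)\to\infty$, the right side is positive for large $s$. This contradicts feasibility. Hence $\gamma_a\to0$, and so $S_a(r)\to0$ for every $r$.

Next we bound the extra profit,

$$
\mathrm{BCDS}-\mathrm{LOC}=E_c\int_{-S_a}^0r\Big\{\frac{(1-p)\rho}{p\beta}e^{\rho y}+e^{\beta y}\Big\}\lambda_a(dy).
$$

The first term in braces contributes at most $\rho\lambda_a(\mathbb R)/(p\beta)=\sqrt{2\pi}\,ae^{-a^2/2}/(p\beta)$, which tends to zero.

For the second term, fix $T>0$. When $y<0$ we have $-d_a(y)\ge1-e^{\beta y}$, and so

$$
re^{\beta y}\ \le\ -d_a(y)/T+r\,\mathbf 1\{e^{-\beta y}<1+Tr\}.
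$$

By feasibility, the first part contributes at most $|W_a(0)|/T$. The second part contributes at most

$$
E_c\Big[r\Big(\min\{e^{S_a},(1+Tr)^{1/\beta}\}-1\Big)\Big],
$$

which tends to zero by dominated convergence and the moment assumption. Thus $\limsup(\mathrm{BCDS}-\mathrm{LOC})\le|W^\beta(0)|/T$. Let $T\to\infty$. ∎

For i.i.d. portfolios, Proposition 1 allows $\mathrm{OPT}$ to be replaced by $\lim_N\mathrm{RBL}_N$ in Propositions 4 and 5. Large programs using oracle RBL therefore come arbitrarily close to each ceiling. The conclusion changes when $N$ is fixed before the environment is chosen.

**Proposition 6 (Price of the Knapsack Constraint.)** *For every $N\ge1$ and every fixed portfolio, $\sup\mathrm{OPT}/\mathrm{RBL}_N=\Gamma$. The same holds when $\mathrm{RBL}_N$ is replaced by the best profit attainable under (3).*

**Proof.** The upper bound follows from Propositions 1 and 2. For the lower bound we use Case A, and show that every rule satisfying (3) earns at most $(1+o(1))\,\mathrm{LOC}$, uniformly over rules. Lemma 3 then applies.

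In Case A all positive lifts equal one number $\bar\ell$. Let $\kappa=P(H_i\ge a)$. On test $i$, LOC earns at least $\Pi_i\bar\ell(1-\alpha)\kappa$. Any other rule exceeds LOC on that test by at most $\Pi_i\bar\ell\,P(\delta_i=1,H_i<a)$. We must show that this probability is $o(\kappa)$.

Under (3), launching test $i$ when $H_i<a$ requires $H_j>a$ for some $j\ne i$. By independence,

$$
P(\delta_i=1,\ a/2<H_i<a)\le N\kappa\,P(H_i>a/2)=o(\kappa).
$$

If $H_i\le a/2$, then $Q\le e^{-b/2}$, so $q(H_i)\ge\alpha+\xi$ for a constant $\xi>0$. Taking expectations in (3),

$$
c_i\xi\,P(\delta_i=1,\ H_i\le a/2)\ \le\ \kappa\,E[\alpha-q(H_1)\mid H_1\ge a]\sum_jc_j .
$$

The conditional expectation is at most $\int_0^\infty(Q-1)\,d\lambda_a\big/\int_0^\infty d\lambda_a=O(\rho)$, which tends to zero. ∎

## 5 Numerical Illustrations

### 5.1 Gamma Profits

Take equal costs and Gamma profits with shape $k$, so that $M(\tau)=(1-\tau/k)^{-k}$ for $\tau<k$. Then

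$$
\Gamma=(1+1/k)^{k+1},\qquad\Lambda=1+1/k .
$$

The infimum defining $\Gamma$ is attained at $\tau=k/(k+1)$. For $\Lambda$, the fraction in (7) equals

$$
\frac{e^{-s}M(\tau)+s-1-\tau}{s\tau}.
$$

At $\tau=ks/(k+s)$ we have $M(\tau)=(1+s/k)^k\le e^s$ and $s-\tau=s\tau/k$, so the fraction is at most $1/k$. For $s>k+1$ and any $\tau<k$, it is at least $(s-1-k)/(sk)$, which tends to $1/k$ as $s\to\infty$.

**Table 1.** Largest possible profit ratio over each benchmark, with equal costs.

| Profit distribution | LOC | SC | BCDS |
|---|---|---|---|
| Constant | $e$ | 1 | 1 |
| Gamma, $k=1$ | 4 | 2 | 4 |
| Gamma, $k=1/4$ | 7.48 | 5 | 7.48 |
| Gamma, $k=1/9$ | 12.92 | 10 | 12.92 |
| Lognormal | $\infty$ | $\infty$ | $\infty$ |

With constant profits, BCDS coincides with SC. The Gamma rows use the profit distributions of Basu and Berman. Their simulations also vary the standard errors, so the table is not a bound on those particular simulations.

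### 5.2 Moderate Cutoffs

The examples above send the lfdr cutoff $a$ to infinity. The ceiling over LOC can also be found for a given cutoff.

**Proposition 7 (Fixed Cutoff.)** *Let $a>0$, and let $\tau^*>0$ solve $E_c\int_{a-\tau r}^\infty(z-a)\phi(z)\,dz=0$. Over environments with $q(a)=\alpha$,*

$$
\sup\frac{\mathrm{OPT}}{\mathrm{LOC}}=\frac{E_c[r\,\bar\Phi(a-\tau^*r)]}{\bar\Phi(a)}.
$$

**Proof.** The expression defining $\tau^*$ is continuous in $\tau$ and decreases strictly from a positive number to $-a$. So $\tau^*$ exists and is unique.

By (6) and the bound $x+1$ on $[a,\infty)$, the left side of (5) is at most $\bar\Phi(a)^{-1}\int\{x+(z-a)/m\}_+\phi(z)\,dz$. Taking $x=\tau^*r/m$ and using (4) gives the upper bound.

For the lower bound, use (9) with $p=0$, keep $a$ fixed and let $\rho\to0$. After rescaling, $u\to1$ and $D\to z-a$ in $L^1(\phi)$. For $\tau<\tau^*$, launching when $H_i\ge a-\tau r_i$ is eventually feasible. Let $\tau\uparrow\tau^*$. ∎

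For constant $r$, the ratio is about 2.55 at $a=2$ and 2.62 at $a=3$. For exponential $r$, the identity $\phi(a-v)e^{-2av}=\phi(a+v)$ gives $\tau^*=1/(2a)$ and the ratio $2+2am$, where $m$ is the mean overshoot at $a$. This is about 3.49 at $a=2$ and 3.70 at $a=3$. In these two cases, most of $\Gamma$ is already attainable at ordinary cutoffs.

## 6 Additional Related Work

The cost-weighted FDR is due to Benjamini and Hochberg (1997). Basu et al. (2018) derive the optimal ranking for weighted true discoveries. Gang et al. (2023) give a related knapsack rule for a notion of power that rewards effect size. Roquain and van de Wiel (2009) and Dobriban et al. (2015) optimize p-value weights. These papers, like Basu and Berman (2024), identify good rules for a given model. We know of no earlier sharp bound, uniform over effect distributions, on the resulting gain in profit.

Soloff, Xiang and Fithian (2022) argue for controlling the lfdr of the last rejection and compare it with FDR control under classification loss. Their formulas for Beta alternatives imply a ratio of thresholds that tends to $1/e$ as the signal weakens. For constant $r$, constant $u$ and linear $D$, our bound reduces to the inequality $P(X\ge EX)\ge1/e$ for a truncated normal $X$, which goes back to Grünbaum (1960). Proposition 2 shows that the lift objective preserves this constant for every effect distribution, and finds its replacement when profits differ.

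Heller and Rosset (2021) and Nie and Wu (2023) show that rules constrained only by an expected ratio can outperform marginal FDR rules by sometimes rejecting nothing. The coin toss in Appendix A is an instance of that idea. Profit maximization without an FDR constraint is studied by Azevedo et al. (2020), Sudijono et al. (2024) and Chen et al. (2025).

## 7 Discussion

The constants $\Gamma$ and $\Lambda$ depend only on profits and costs, so a firm can compute them before running any experiment. They show the most it could gain by moving from a simple rule to a lift-based one. Since LOC decides each test on its own, $\Gamma$ also bounds the loss from giving teams separate budgets or deciding tests as they arrive.

The results have three limitations. First, they compare oracles: the upper bounds cover any feasible data-driven rule, but the benchmarks know $G$. Second, the exact constants assume a common environment. For unequal environments we prove only the bound in the remark after Proposition 2. Third, for bounded, nonconstant $r$, we have only the upper bound $\Gamma$ on the gain over BCDS and have not found the exact constant.

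## Appendix A. Alternate Objectives and Constraints

**Counting discoveries.** In Case C, the expected number of true discoveries at depth $s$ is proportional to $\int_{-s}^\infty Q\,d\lambda_a$. As $a\to\infty$, this tends to $e^s$ uniformly on bounded sets. Choose the sequence in (10) so that this convergence also holds, with $\omega=(s-1)e^s$. SC then makes $e^s+o(1)$ times as many true discoveries as LOC, and $s\ge1$ is arbitrary. Its profit is only $se^s/\{1+(s-1)e^s\}+o(1)$ times as large, and this ratio tends to one as $s$ grows.

**The expected ratio alone.** Let $\mathrm{FDP}=\sum_ic_i\delta_i(1-\theta_i)/\sum_ic_i\delta_i$, with $0/0=0$. The rule that launches everything with probability $\alpha$, and nothing otherwise, satisfies $E\,\mathrm{FDP}\le\alpha$. In the notation of Proposition 6, it earns $\alpha\bar\ell\,P(\eta_i>0)$ in Case A, while LOC earns at most $\bar\ell\kappa$. Since $\kappa\to0$ and $P(\eta_i>0)$ has a positive limit, the ratio is unbounded.

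**Control of the realized ratio.** The ceilings return once such gambles are excluded. Fix an environment and an i.i.d. portfolio, and suppose that a sequence of rules satisfies $(\mathrm{FDP}-\alpha)_+\to0$ in probability as $N\to\infty$. The left side of (2) is at most $E[(\mathrm{FDP}-\alpha)_+\sum_ic_i]$, which is $o(N)$ by uniform integrability of the average cost. Using LOC instead with a suitable vanishing probability makes these rules feasible. Their limiting profit is therefore at most $\mathrm{OPT}$, and Propositions 2 and 3 apply.
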